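# Linear Convergence and an Iterated Logarithm Rate for Global Subanalytic Optimization with Hidden Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider global minimization on a box when the objective may fail to return a value and nothing else is known about the feasible set. We assume that the objective is subanalytic and bounded below, and that its strict sublevel sets lie in the closures of their interiors. Discontinuities, degenerate minimizers and cusps are allowed. We construct one deterministic derivative-free method whose values converge linearly, in the number of evaluations, to the global infimum of every such problem. Suppose next that the values come from an embedded Monte Carlo simulation with the usual square root error, and that for large samples the failure flag is right with probability at least $3/4$ at every point. Then the error after $W$ samples in total is $O(\sqrt{\log\log W/W})$ with probability one. Both rates are optimal for this class, apart from their constants. The results are asymptotic, and the constants depend on the problem.

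**Keywords** Hidden Constraints, Monte Carlo Simulation, Global Optimization, Subanalytic Sets

**Mathematics Subject Classification** 65K05, 90C26, 90C56, 32B20

## 1 Introduction

In this paper we ask how much it costs to minimize a function whose constraints are revealed only by failed evaluations, and whose values may come from a Monte Carlo (MC) simulation. Chen and Kelley [7] studied stencil-based direct search for such problems. Their analysis concerns first-order necessary conditions at accumulation points. It gives no rate, and it assumes a feasible start and an iteration that never breaks down. They point out that the growing sample size may become unaffordable. In their computations they set it by an ad hoc formula of order $h^{-2}\log\log(1/h)$, where $h$ is the stencil size.

Two elementary tasks indicate the best one could hope for. Locating the end of a feasible interval to accuracy $\epsilon$ takes about $\log_2(1/\epsilon)$ evaluations. Estimating a single expectation to accuracy $\epsilon$ takes about $\epsilon^{-2}$ samples. We show that global optimization has the same asymptotic cost in every dimension, apart from constants and an unavoidable iterated logarithm. This holds for subanalytic problems whose strict sublevel sets lie in the closures of their interiors.

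- With exact values, the error decreases geometrically in the number of evaluations (Theorem 1).
- With MC values and a uniformly reliable failure flag, as in [7], the error after $W$ samples is $O(\sqrt{\log\log W/W})$ with probability one (Theorem 2).
- The second rate persists when the flag is unreliable in a boundary layer as wide as the MC error. For this we need a Lipschitz objective, a boundary without cusps, and known bounds on the associated constants (Theorem 3).

In the first two results the method is given only the dimension. It needs no feasible point and no constraint qualification. The finest evaluations at tolerance $\tau$ use on the order of $\tau^{-2}\log\log(1/\tau)$ samples, which is the form of the formula in [7]. In § 3 we show that the iterated logarithm cannot be removed.

The theory of direct search with constraints or noise is mostly about stationarity; see [1, 10, 18]. For global optimization, pure adaptive search [21] converges linearly, but it presupposes the ability to sample from sublevel sets. Partition methods [3, 13, 15] have rates governed by a near-optimality dimension. Their bounds approach ours when that dimension is zero and are polynomially worse otherwise. Thin curved sublevel sets, which active constraints readily produce, generally make it positive.

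The closest result we know is due to Bull [5]. He obtains $W^{-1/2}$, up to logarithms, for continuous functions with finitely many optima of suitable shape, such as elliptical or separable ones. Wang, Balakrishnan and Singh [20] give local minimax rates for Hölder functions, with exponents that generally depend on the dimension. The rate $W^{-1/2}$ without logarithms was recently obtained for convex functions of one variable [6]. These global results do not treat hidden constraints.

One might instead approximate the whole problem by a surrogate, as is done for tame functions in [2]. We show in § 3 that even an analytic constraint boundary cannot be recovered at a linear rate. Our method therefore has to solve the problem without learning it.

Several ingredients are borrowed. Studying a singularity through its arcs goes back to Nash [16]. The finiteness argument in Lemma 2 adapts a device of Denef and van den Dries [8], also familiar from the theory of Bautin ideals [12]. We interleave guesses as in Levin's universal search [14], and we amplify confidence with medians [17].

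Our bounds hold for each fixed problem as the budget grows. They cannot be uniform, since the feasible set may be a tiny ball in an unknown place. The constants can be enormous and there is no stopping test. The method establishes which rates are attainable, and we do not propose it as a practical code.

We describe the idea in § 1.1 and the assumptions in § 1.2 and § 1.3. The algorithm and its analysis are in § 2, and the lower bounds are in § 3.

### 1.1 Stencils of Arcs

Consider minimizing $x_1$ over the cusp
$$x_1\ge a,\qquad |x_2-b(x_1)|\le (x_1-a)^3,$$
where the number $a$ and the analytic function $b$ are unknown. A stencil of points that is large enough to make progress will usually miss the cusp. We search instead among polynomial arcs, such as
$$\gamma(s)=(\theta_0+s/2,\ \theta_1+\theta_2s+\theta_3s^2+\theta_4s^3).$$
As $s$ decreases, an arc with nearly correct coefficients runs down the cusp with error of order $s$. It does so until $s$ is of the order of
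$$|\theta_0-a|+|\theta_1-b(\theta_0)|^{1/3}+|\theta_2-b'(\theta_0)/2|^{1/2}+|\theta_3-b''(\theta_0)/8| .$$
A power of this exit scale is comparable to an analytic function of $\theta$.

Our main geometric result, Proposition 1, says that this happens for every problem in our class. On a suitable box of arcs, the analytic function can even be taken to be a polynomial. Function evaluations measure that polynomial only up to a large constant factor. This turns out to be enough to approach its zero at a linear rate, using stencils of bounded size.

### 1.2 Hidden Constraints

Let $f:R^N\to R\cup\{\infty\}$, where the value $\infty$ stands for a failed evaluation. We assume that $\mathcal D=\{x\mid f(x)<\infty\}$ is contained in $[0,1]^N$ and that $f^*=\inf f$ is finite. We write
$$S(t)=\{x\mid f(x)<f^*+t\}.$$
The norm $\|\cdot\|$ is the maximum norm, and $\mathcal B(x,\delta)$ is a closed ball.

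By *subanalytic* we mean globally subanalytic [4, 9]. These are the sets obtained from semialgebraic sets, and from graphs of analytic functions restricted to compact boxes, by finitely many products, unions, complements and projections. A function is subanalytic if its graph over the set where it is finite is subanalytic. The class is closed under composition, branching on inequalities, and minimization over auxiliary variables.

**Assumption 1** *There are $\kappa\ge1$ and a subanalytic set $O\subset(0,\infty)\times[0,1]^N$, whose sections $O(t)$ are nonempty open subsets of $R^N$, such that for all small $t>0$*
$$O(t)\subset S(t)\subset cl\,O(\kappa t). \tag{1}$$

Assumption 1 holds, with $O(t)=int\,S(t)$, if $f$ is subanalytic and each $S(t)$ lies in the closure of its interior. In particular, it holds if $f$ is subanalytic and continuous on $\mathcal D$ and $\mathcal D\subset cl\,int\,\mathcal D$. Some interior condition is needed, since sampling will not find a randomly translated null set.

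The assumption is preserved if $f-f^*$ is multiplied by an arbitrary function bounded between two positive constants. So $f$ itself need not be subanalytic, and it may have infinitely many isolated local minima.

### 1.3 Embedded Monte Carlo Simulations

As in [7], $\tilde f(x,N_{MC})$ is the outcome of a call with sample size $N_{MC}$, and the call costs $N_{MC}$ whether or not it fails. An exact evaluation costs 1. We do not charge for the method's own arithmetic. We write $x(W)$ for the point reported by a method that has spent at most $W$, and "w.p.1" for "with probability one". Probabilities in the next two assumptions are conditional on everything that precedes the call.

**Assumption 2** *There are $c_F\ge1$ and $N_0$ such that each call with $N_{MC}\ge N_0$ satisfies, with probability at least $3/4$,*
$$|\tilde f(x,N_{MC})-f(x)|\le \frac{c_F}{\sqrt{N_{MC}}}\ \text{ if }x\in\mathcal D,\qquad \tilde f(x,N_{MC})=\infty\ \text{ if }x\notin\mathcal D. \tag{2}$$

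For independent calls this follows from Assumption 1 of [7]. The errors may be biased and need not have any moments.

If feasibility is decided by comparing a sample mean with a threshold, points near the boundary are typically misclassified about half the time, and (2) fails. The next assumption allows for this.

**Assumption 3** *The function $f$ is subanalytic and is Lipschitz continuous on $\mathcal D$ with constant $L_f$. There are $\lambda,\delta_0>0$ such that, for $0<\delta\le\delta_0$, each point of $\mathcal D$ is within $\lambda\delta$ of the center of a ball of radius $\delta$ contained in $\mathcal D$. The same holds for $R^N\setminus\mathcal D$. There is $c_F\ge1$ such that each call satisfies, with probability at least $3/4$,*
$$\inf_{\mathcal B(x,\delta)}f-\delta\ \le\ \tilde f(x,N_{MC})\ \le\ \sup_{\mathcal B(x,\delta)}f+\delta,\qquad \delta=\frac{c_F}{\sqrt{N_{MC}}}. \tag{3}$$

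The geometric condition holds, for example, if $\mathcal D$ is a Lipschitz domain.

## 2 Convergence Theory

### 2.1 The Algorithm and the Main Results

The algorithm uses $f$ only through a procedure $\mathbf{eval}(x,\tau)$, in which tolerances $\tau>1$ are replaced by 1. We call its result $y$ *correct* if
$$y\ge f(x)-\tau,\qquad\text{and}\qquad y\le f^*+2\tau\ \text{ whenever } f(x)<f^*+\tau. \tag{4}$$
Any value of $f(x)$ with error at most $\tau$ and the right failure flag is correct.

For $\theta=(\theta_0,\dots,\theta_d)\in (R^N)^{d+1}$ let $\gamma_\theta(s)=\sum_k\theta_ks^k$. A *rational box* is a product of closed intervals with rational endpoints, some of which may be single points. A number is *dyadic* if it is an integer power of 2.

A *guess* consists of a rational box $\Theta$ of arcs of some degree $d$, integers $n,p,q\ge1$ and $K\ge2$, and a dyadic $h_0\le1$. There are countably many guesses. Given one, we put
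$$B_0=4(2K^2)^p,\qquad B=2^pB_0^2,\qquad \eta=K^{-p}/2,$$
and we let $\mathcal P$ be the space of restrictions to $\Theta$ of polynomials of degree at most $n$.

The state of the algorithm is a scale $h$ and a model $U\in\mathcal P$ that is positive on $\Theta$. Define
$$d_U(\theta,\theta')=\max\left\{\left|\frac{Q(\theta)}{U(\theta)}-\frac{Q(\theta')}{U(\theta')}\right|\ :\ Q\in\mathcal P,\ |Q|\le BU\text{ on }\Theta\right\}.$$
A *stencil* for $U$ is a maximal set $V\subset\Theta$ whose points are at mutual $d_U$-distance greater than $\eta$. Every $\theta\in\Theta$ is then within $d_U$-distance $\eta$ of some $v\in V$.

Give $\mathcal P$ the norm $\max_\Theta|Q|/(BU)$. The functionals $Q\mapsto Q(\theta)/U(\theta)$ have dual norm at most $B$, and $d_U$ is the dual distance between them. Comparing volumes of balls gives
$$|V|\le(1+2B/\eta)^{\dim\mathcal P}. \tag{5}$$
This bound does not depend on $U$.

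```
arc_search(Θ, n, p, q, K, h0)
  h = h0;  U = h0^p
  for forever do
    Choose a stencil V for U.
    fmin = min over v in V of eval(γ_v(h), h^q)
    Let x be a point γ_v(h) that gave the value fmin.
    for v in V do
      for dyadic s ≥ h with U(v)^(1/p)/(2K) ≤ s ≤ K (B U(v))^(1/p) do
        Reject s if eval(γ_v(s), s^q) > fmin + 3 s^q.
      end for
      σ(v) = the largest rejected s, or h if none was rejected
    end for
    Find Q in P with U ≤ Q ≤ BU on Θ and
        (σ(v)/K)^p ≤ Q(v) ≤ (2K σ(v))^p for all v in V.
    if there is no such Q then stop
    Output the iterate x and its bound fmin + h^q.
    U ← Q/(2^p B0);  h ← h/2
  end for
```

The inner loop visits at most $1+\log_2(2K^2B^{1/p})$ scales. By (5), an iteration therefore uses $\mathbf{eval}$ at most $M$ times, where $M$ depends only on the guess. Finding $V$ and $Q$ are semialgebraic problems of fixed size, which can be solved by quantifier elimination. We fix a rule for these choices.

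Algorithm **global_search** lists the guesses so that each occurs infinitely often. Run $j$ is **arc_search** with the $j$th guess. At time $W=1,2,\dots$, each run $j\ge1$ is advanced as far as a cumulative cost of $2^{-j}W$ allows. The total cost is thus at most $W$. Among the latest iterates of the runs that have not stopped, the method reports as $x(W)$ one with the smallest bound. If there is none, it reports any point.

**Theorem 1** *Let Assumption 1 hold and let $\mathbf{eval}(x,\tau)=f(x)$. There is $\mu\in(0,1)$, depending on $f$, such that* **global_search** *satisfies*
$$x(W)\in\mathcal D\quad\text{and}\quad f(x(W))-f^*\le\mu^W$$
*for all sufficiently large $W$.*

In the MC case, the $\nu$th use of $\mathbf{eval}(x,\tau)$ in run $j$ returns the median of $m_{j\nu}$ calls at $x$, where
$$N_{MC}=j\lceil\tau^{-2}\rceil,\qquad m_{j\nu}=\text{the least odd integer}\ \ge 8j+16\log(\nu+1). \tag{6}$$

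**Theorem 2** *Let Assumptions 1 and 2 hold, and let* **global_search** *use (6). Then, w.p.1, $x(W)\in\mathcal D$ for all sufficiently large $W$ and*
$$\limsup_{W\to\infty}\ \sqrt{\frac{W}{\log\log W}}\ \big(f(x(W))-f^*\big)<\infty. \tag{7}$$

**Theorem 3** *Let Assumption 3 hold, and let $L_f,\lambda,\delta_0,c_F$ be known. The conclusions of Theorem 2 hold for the variant of* **global_search** *described at the end of § 2.4.*

### 2.2 A Tube in the Sublevel Sets

We use the following standard facts. For (F1) and (F2) see [9], for (F3) see [19], and for (F4) see [4].

**(F1)** A set defined by a first-order formula from subanalytic sets is subanalytic. A subanalytic set either has interior or is nowhere dense. In a subanalytic family of subsets of $R$, each member is a union of a bounded number of points and intervals.

**(F2)** Let $g\ge0$ be subanalytic on $(0,s_0)\times Y$. There is a finite set of rationals such that, for each $y$, either $g(s,y)=0$ for all small $s$, or $g(s,y)/s^r$ has a finite positive limit as $s\to0$ for some $r$ in that set. We call $r$ the *order* of $g$ at $y$. In the first case the order is $\infty$.

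**(F3)** (Puiseux's theorem with parameters.) Let $g$ be bounded and subanalytic on $(0,s_0)\times\Omega$, where $\Omega$ is an open box. There are an integer $e\ge1$ and an open dense set of points $u^0\in\Omega$ with the following property. For $(s,u)$ near $(0,u^0)$ with $s>0$, the function $g(s^e,u)$ is either identically zero or a nonnegative integer power of $s$ times a function that is analytic and nonzero at $(0,u^0)$.

**(F4)** (Łojasiewicz's inequality.) If $g$ is analytic near a compact box and has exactly one zero $\theta^*$ in it, then $|g(\theta)|\ge c\|\theta-\theta^*\|^n$ on the box, for some $c>0$ and integer $n\ge1$.

We write $u_{<i}=(u_1,\dots,u_{i-1})$, and similarly $u_{\le i}$. The first lemma finds a tube of good points with a wall of bad points in each coordinate.

**Lemma 1** *Let Assumption 1 hold. There are integers $q\ge1$ and $d_1,\dots,d_N\ge0$, numbers $\rho,A>0$, and functions $a_i(s,u_{<i})$, analytic for $|s|,\|u\|\le\rho$, such that the map with components*
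$$\pi_i(s,u)=a_i(s,u_{<i})+s^{d_i}u_i \tag{8}$$
*has the following properties.*

*(a) $f(\pi(s,u))<f^*+s^q$ for $0<s\le\rho$ and $\|u\|\le\rho$.*

*(b) For every $A'>A$ there is $s_1>0$ such that $f(x)\ge f^*+7s^q$ whenever $0<s\le s_1$ and, for some $i$,*
$$x_{\le i}=\pi_{\le i}(s,u),\qquad \|u_{<i}\|\le\rho,\qquad A\le|u_i|\le A'.$$

*Proof* Let $O_i(t)$ be the projection of $O(t)$ on the first $i$ coordinates. It is open. Once $\pi_{<i}$ is defined, let
$$X_i(s,u_{<i},L)=\{x_i\mid(\pi_{<i}(s,u),x_i)\in O_i(Ls^q)\}.$$
Let $\ell_i(s,u_{<i},L)\in[0,1]$ be the length of its longest interval, or 0 if it is empty.

By induction on $i$ we construct $q$, numbers $L_i,s_0>0$, an open box $\Omega\subset R^i$, and $\pi_{\le i}$ of the form (8), analytic near $[-s_0,s_0]\times cl\,\Omega$, with two properties.

1. $\pi_{\le i}(s,u)\in O_i(L_is^q)$ for $0<s<s_0$ and $u\in\Omega$.
2. For each $j\le i$ and each $L>0$, the order of $\ell_j(\cdot,u_{<j},L)$ is at least $d_j$ for all $u\in\Omega$ outside a nowhere dense set.

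Both properties survive shrinking $\Omega$ and $s_0$. They also survive the substitution $s\to s^e$, which multiplies $q$ and every $d_j$ by $e$. For $i=0$ we take $q=L_0=s_0=1$.

Suppose that the construction is done for $i-1$. By (F2), $\ell_i$ has only finitely many orders as $(u,L)$ varies. For fixed $L$, each order is taken on a subanalytic set of $u$, which has interior or is nowhere dense. For $L=L_{i-1}$ the order is finite, by property 1. Take the smallest order that occurs on an open set of $u$ for some $L$. Call that value $L_i$, and shrink $\Omega$ into that open set.

Let $a_i(s,u)$ be the midpoint of the leftmost longest interval of $X_i(s,u,L_i)$, or 0 if there is none. Apply (F3) to $a_i$ and to $\ell_i(\cdot,\cdot,L_i)$. After a substitution $s\to s^e$ and further shrinking, $a_i$ is analytic, the smallest order is an integer $d_i\ge0$, and $\ell_i(s,u,L_i)\ge2cs^{d_i}$ for some $c>0$. Replace $\Omega$ by $\Omega\times(-c,c)$. Property 1 holds by construction, and property 2 holds because $d_i$ is minimal.

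When $i=N$, rescale $s$ and the $u_j$ by constants so that $L_N=1$. Then (1) gives the inequality in (a) for $u\in\Omega$ and small $s$.

For (b), take $L=7\kappa$. Let $(b^-_{ik},b^+_{ik})$ be the $k$th component of $X_i(s,u_{<i},L)$, with $b^\pm_{ik}=a_i$ if there is no such component. Only finitely many $k$ are needed, by (F1). Apply (F3) to all the functions $b^-_{ik}-a_i$ and $b^+_{ik}-b^-_{ik}$. Choose $u^0\in\Omega$ in all the resulting dense open sets and outside the exceptional sets of property 2. Translate $u^0$ to the origin, which preserves the form (8).

For some $\rho>0$, for $\|u\|\le2\rho$ and small $s$, each of these functions is either zero or comparable in absolute value to a fixed power of $s$. For the lengths, that power is at least $d_i$ by property 2. So in the coordinate $u_i=(x_i-a_i)/s^{d_i}$ every component has bounded length. Moreover, it either stays in a fixed interval $[-(A-1),A-1]$, or its distance from 0 tends uniformly to infinity as $s\to0$.

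Given $A'$, it follows that for small $s$ no point of $O(7\kappa s^q)$ has coordinates with $\|u_{<i}\|<2\rho$ and $A-1<|u_i|<A'+1$. For fixed $s$ these conditions describe an open set of $x$. That set therefore misses $cl\,O(7\kappa s^q)$, which contains $S(7s^q)$. Decreasing $\rho$ if necessary completes the proof. ∎

### 2.3 The Exit Scale of an Arc

We now express a polynomial arc in the coordinates $u$. This can produce infinitely many negative powers of $s$. The next lemma shows that finitely many of them control the rest. Let $d=\max_id_i$.

**Lemma 2** *There are $\theta^0\in(R^N)^{d+1}$, an integer $m\ge1$, and functions $c_{ik}(\zeta)$, $1\le i\le N$, $1\le k\le m$, analytic and zero at $\zeta=0$, with the following property. Put $\zeta=\theta-\theta^0$ and*
$$\xi_{ik}=c_{ik}(\zeta)s^{-k}. \tag{9}$$
*There are convergent power series $\alpha_i,\beta_{ik}$ in $(\zeta,s,\xi_{<i})$, without constant terms, such that the numbers*
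$$u_i=\alpha_i+\sum_{k=1}^m(1+\beta_{ik})\,\xi_{ik} \tag{10}$$
*satisfy $\gamma_\theta(s)_{\le i}=\pi_{\le i}(s,u)$ whenever $\zeta$, $s>0$ and $\xi_{<i}=(\xi_{jk})_{j<i}$ are sufficiently small.*

Note that the $\xi_{ik}$ with the last index $i$ need not be small.

*Proof* We use induction on $i$, choosing the $i$th component of the arc $\gamma_{\theta^0}$ at step $i$. The integer $m$ may depend on $i$; at the end we pad with zero functions.

Regard the $\xi_{jk}$, $j<i$, as independent variables. By (10), $u_{<i}$ consists of convergent power series in $(\zeta,s,\xi_{<i})$ without constant terms. Let $\gamma_{\theta^0}(s)_i$ be the Taylor polynomial of degree $d_i$ of $s\mapsto a_i(s,u_{<i}(0,s,0))$. Then
$$G(\zeta,s,\xi_{<i})=\gamma_{\theta^0+\zeta}(s)_i-a_i(s,u_{<i})$$
is a convergent power series, and
$$G(0,s,0)=O(s^{d_i+1}). \tag{11}$$
We must show that $s^{-d_i}G$ has the form (10) after the substitution (9).

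Give $\zeta$ weight 0, $s$ weight $-1$, and $\xi_{jk}$ weight $k$. Every term of weight at most $-d_i$ is divisible by $s^{d_i}$. Write the sum of these terms of $G$ as $s^{d_i}\alpha_i$. By (11), $\alpha_i(0)=0$. For $k\ge1$ let $G_k$ be the sum of the terms of weight $k-d_i$, so that
$$G=s^{d_i}\alpha_i+\sum_{k\ge1}G_k.$$

The ring of convergent power series is a Noetherian local ring. Let $\mathfrak m$ be its maximal ideal. The ideal $I$ generated by all the $G_k$ is generated by $G_1,\dots,G_m$ for some $m\ge1$. For $l>m$ write $G_l=\sum_{k\le m}g_kG_k$. Keeping only the terms of weight $l-d_i$, we may assume that $g_k$ has weight $l-k>0$. Hence $g_k\in\mathfrak m$, and $G_l\in\mathfrak mI$.

There are finitely many variables, so the lowest degree in $G_l$ tends to infinity with $l$. Therefore $\sum_{l>m}G_l$ belongs to $\mathfrak mI+\mathfrak m^e$ for every $e$. By Krull's intersection theorem it belongs to $\mathfrak mI$. Thus
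$$G=s^{d_i}\alpha_i+\sum_{k=1}^m(1+\beta_{ik})G_k,\qquad\beta_{ik}\in\mathfrak m. \tag{12}$$

Now make the substitution (9) for the indices $j<i$. Each term of $G_k$ becomes $s^{d_i-k}$ times a function of $\zeta$ alone. So, within the domain of absolute convergence, $G_k=s^{d_i-k}c_{ik}(\zeta)$ with $c_{ik}$ independent of $s$. Evaluating at one fixed small $s>0$ shows that $c_{ik}$ is analytic near $\zeta=0$. By (11), $c_{ik}(0)=0$. Dividing (12) by $s^{d_i}$ gives (10). ∎

**Proposition 1** *Let Assumption 1 hold. There are a rational box $\Theta$, integers $n,p,q\ge1$ and $K\ge2$, a number $s_0\in(0,1]$, and a polynomial $H$ of degree at most $n$ that is nonnegative on $\Theta$ and vanishes at some $\theta^*\in\Theta$, with the following properties. For $\theta\in\Theta$ put $r(\theta)=H(\theta)^{1/p}$.*

*(a) If $s>0$ and $Kr(\theta)\le s\le s_0$, then $f(\gamma_\theta(s))<f^*+s^q$.*

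*(b) If $r(\theta)>0$, then $f(\gamma_\theta(s))\ge f^*+7s^q$ for some dyadic $s\in[r(\theta)/K,\,Kr(\theta)]$.*

*Proof* With the functions of Lemma 2, let
$$r_i=\max_k|c_{ik}|^{1/k},\qquad \bar r=\max_ir_i.$$
We first prove (a) and (b) for $\theta$ near $\theta^0$, with $\bar r$ in place of $r$.

If $s\ge K\bar r$, then every $|\xi_{ik}|\le1/K$. For $K$ large and $\zeta,s$ small, (10) gives $\|u\|\le\rho$. Lemma 1(a) then gives (a).

For (b), invertibility of the Vandermonde matrix gives $\epsilon_m>0$ such that
$$\max_{0\le l<m}\Big|\sum_{k=1}^m2^{lk}z_k\Big|\ge\epsilon_m\|z\|\qquad\text{for all }z\in R^m. \tag{13}$$
Put
$$b=\max\{1,(A+1)/\epsilon_m\},\qquad b'=(2^mb)^m,\qquad A'=A+mb'+1.$$
Let $\Lambda>2^mb$ be a constant to be chosen. Suppose that $\bar r>0$, and let $i$ maximize $r_i\Lambda^{-i}$. Then
$$r_j\le r_i/\Lambda\ \text{ for }j<i,\qquad r_i\ge\Lambda^{-N}\bar r .$$

At the dyadic scale $\bar s\in(r_i/(2b),r_i/b]$ we have $\max_k|\xi_{ik}|\ge b$. Halving $s$ multiplies $\xi_{ik}$ by $2^k$. By (13), one of the scales $s=2^{-l}\bar s$, $0\le l<m$, satisfies
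$$\Big|\sum_k\xi_{ik}\Big|\ge A+1.$$
This scale lies in $[r_i/(2^mb),r_i]$. Hence $|\xi_{ik}|\le b'$ for all $k$, and $\|\xi_{<i}\|\le2^mb/\Lambda$. Also $s\le\bar r$, which tends to zero with $\zeta$.

The constants $b$, $b'$ and $A'$ do not depend on $\Lambda$. We can therefore take $\Lambda$ so large, and $\zeta$ so small, that Lemma 2 applies and
$$s\le s_1,\qquad \|u_{<i}\|\le\rho,\qquad|\alpha_i|+b'\sum_k|\beta_{ik}|\le1.$$
Then (10) gives $A\le|u_i|\le A'$. Lemma 1(b) now gives (b), for any $K\ge2^mb\Lambda^N$.

It remains to pass to a polynomial. Let $p=2\,m!$ and $H_0=\sum_{i,k}c_{ik}^{p/k}$, regarded as a function of $\theta$. It is analytic, and $\bar r^p\le H_0\le Nm\,\bar r^p$. Take a rational box around $\theta^0$ on which everything above holds. The zero set of $H_0$ in this box is nonempty and subanalytic.

If the zero set is infinite, some coordinate takes infinitely many values on it. By (F1) that coordinate takes all values in an interval, and we freeze it at a rational value in that interval. After finitely many such steps we have a rational box in which the zero set is finite and nonempty. Shrink the box so that it contains just one zero $\theta^*$.

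By (F4), $H_0\ge c\|\theta-\theta^*\|^n$ on this box. Let $H$ be the Taylor polynomial of $H_0$ of degree $n$ at $\theta^*$. Since $|H-H_0|=O(\|\theta-\theta^*\|^{n+1})$, we have $H_0/2\le H\le2H_0$ on a smaller rational box $\Theta$ containing $\theta^*$. There $r$ and $\bar r$ agree up to constant factors, and increasing $K$ completes the proof. ∎

### 2.4 Proofs of the Theorems

Take $n,p,q,K$ from Proposition 1. Choose a dyadic $h_0$ with $2KB^{1/p}h_0\le s_0$. Then shrink $\Theta$, keeping $\theta^*$ in it, until $r\le h_0$ on $\Theta$. We call the resulting guess *valid*.

**Lemma 3** *Suppose that* **arc_search** *is given a valid guess and that all results of* **eval** *are correct. Then it never stops, and in every iteration*
$$f(x)\le f_{min}+h^q\le f^*+3h^q. \tag{14}$$

*Proof* Let $P_h=H+h^p\in\mathcal P$ and $r_h=P_h^{1/p}$, so that
$$\max(r,h)\le r_h\le2\max(r,h).$$
We show by induction that at the start of each iteration
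$$U\le P_h\le BU\quad\text{on }\Theta. \tag{15}$$
This holds initially because $r\le h_0$. It implies that every scale visited in the iteration is at most $2KB^{1/p}h_0\le s_0$.

*The stencil contains a good arc.* Choose $v\in V$ with $d_U(\theta^*,v)\le\eta$. Since $0\le H\le BU$ and $H(\theta^*)=0$,
$$H(v)\le\eta U(v)\le\eta(H(v)+h^p).$$
Thus $H(v)\le2\eta h^p$, which means $Kr(v)\le h$. Proposition 1(a) gives $f(\gamma_v(h))<f^*+h^q$. By (4),
$$f^*-h^q\le f_{min}\le f^*+2h^q \tag{16}$$
and $f(x)\le f_{min}+h^q$. This proves (14).

*The tests measure $r_h$.* Let $s\ge h$. By (4) and (16), the scale $s$ is not rejected if $f(\gamma_v(s))<f^*+s^q$, and it is rejected if $f(\gamma_v(s))\ge f^*+7s^q$. We claim that
$$\sigma(v)/K\le r_h(v)\le2K\sigma(v)\qquad\text{for all }v\in V. \tag{17}$$

A rejected scale is less than $Kr(v)$ by Proposition 1(a), and $h\le r_h(v)$. This gives the first inequality. If $r(v)\le Kh$, the second follows from $\sigma(v)\ge h$. Otherwise the scale $s$ of Proposition 1(b) exceeds $h$, and
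$$\frac{U(v)^{1/p}}{2K}\le\frac{r_h(v)}{2K}\le s\le Kr_h(v)\le K(BU(v))^{1/p}.$$
So $s$ is visited and rejected, which proves (17).

*The update restores (15).* By (15) and (17), $P_h$ meets all the requirements on $Q$. Hence the algorithm does not stop. Let $Q$ be the polynomial it selects. Given $\theta\in\Theta$, choose $v\in V$ with $d_U(\theta,v)\le\eta\le1/2$.

Each of $Q/U$ and $P_h/U$ is at least 1 and changes by at most $\eta$ between $\theta$ and $v$. So each changes by a factor of at most 2. At $v$, the values of $Q$ and $P_h$ differ by a factor of at most $(2K^2)^p$. Therefore
$$Q/B_0\le P_h\le B_0Q\quad\text{on }\Theta .$$
Since $2^{-p}P_h\le P_{h/2}\le P_h$, the new model $Q/(2^pB_0)$ satisfies (15) at the scale $h/2$. ∎

*Proof of Theorem 1* Let run $j$ have a valid guess. By time $W$ it has completed at least $\lfloor2^{-j}W/M\rfloor$ iterations. By (14), its latest bound exceeds $f^*$ by $O(2^{-q2^{-j}W/M})$. With exact values, the value of $f$ at any iterate of any run is at most that iterate's bound. The reported point has the smallest bound, so any $\mu\in(2^{-q2^{-j}/M},1)$ will do. ∎

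*Proof of Theorem 2* Call a use of $\mathbf{eval}$ *bad* if $N_{MC}\ge N_0$ and the median violates (2). For this to happen, more than half of its calls must violate (2). By the Azuma–Hoeffding inequality, the $\nu$th use in run $j$ is bad with probability at most
$$e^{-m_{j\nu}/8}\le e^{-j}(\nu+1)^{-2}.$$
The sum over $j$ and $\nu$ is finite. So w.p.1 only finitely many uses are bad, and we argue on that event.

Let $j_0=\max(N_0,c_F^2)$. In runs with $j\ge j_0$, every use that is not bad is correct. A valid guess occurs infinitely often in the list. Hence some run $j^*\ge j_0$ has a valid guess and no bad uses, and Lemma 3 applies to it.

Next consider any fixed run $j$ that never stops, whether or not its guess is valid. Its iteration $i=0,1,\dots$ has scale $h_i=2^{-i}h_0$, tolerances at least $h_i^q$, and $\nu\le M(i+1)$. By (6), the cost of that iteration lies between $h_i^{-2q}$ and $Ch_i^{-2q}\log(i+2)$, where $C$ depends on the run.

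Let $i$ be the last iteration completed at time $W$. The lower bound gives $i=O(\log W)$. Iteration $i+1$ is not complete, so summing the upper bounds gives $2^{-j}W\le C'h_i^{-2q}\log(i+3)$. Thus
$$h_i^q=O\big(\sqrt{\log\log W/W}\big). \tag{18}$$

Only finitely many runs have a bad use or have $j<j_0$. Each of them either stops, or eventually computes all its values $f_{min}$ from uses that have $N_{MC}\ge N_0$ and are not bad.

So for large $W$ the latest iterate of every run that has not stopped satisfies $f(x)\le f_{min}+h^q$ if $j\ge j_0$, and $f(x)\le f_{min}+c_Fh^q$ if $j<j_0$. The bound of the reported iterate is at most that of run $j^*$. Apply (14) and (18) to run $j^*$, and apply (18) to the finitely many surviving runs with $j<j_0$. This gives (7), and it shows that $f(x(W))$ is finite for large $W$. ∎

*Proof of Theorem 3* Define
$$\Psi(x)=\inf_z\,\{f(z)+\|x-z\|\}$$
on $[0,1]^N$, and $\Psi=\infty$ elsewhere. This function is subanalytic and continuous on the cube, and its infimum is $f^*$. So it satisfies Assumption 1. We run **global_search** on $\Psi$, with the following implementation of $\mathbf{eval}(x,\tau)$.

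Fix a large integer $T$, depending only on $L_f,\lambda,\delta_0$, and let $\delta=\tau/T^2$. At each point $z$ of the grid $x+\delta Z^N$ within $3\tau$ of $x$, compute a median $y(z)$ of calls with $N_{MC}=\lceil c_F^2\delta^{-2}\rceil$. The $\nu$th median in run $j$ uses $m_{j\nu}$ calls.

Call a grid point $z\in\mathcal B(x,2\tau)$ *safe* if $y$ is finite at all grid points within $T\delta$ of $z$. Return
$$y=\min\{y(z)+\|x-z\|\mid z\text{ is safe}\},$$
or $\infty$ if no point is safe or $x\notin[0,1]^N$. When $x$ becomes an iterate, the minimizing $z$, if there is one, is reported in its place.

As before, w.p.1 all but finitely many medians satisfy (3) with this $\delta$. Suppose that all the medians in one use of $\mathbf{eval}$ do so.

If $z\notin\mathcal D$, some grid point within $(2\lambda+1)\delta\le T\delta$ of $z$ is the center of a ball of radius $\delta$ that misses $\mathcal D$. Its median is $\infty$. Safe points are therefore feasible, and they satisfy $y(z)\ge f(z)-(L_f+1)\delta\ge f(z)-\tau$. Hence $y\ge\Psi(x)-\tau$, and the minimizing $z$ has $f(z)\le y+\tau$.

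If $\Psi(x)<f^*+\tau$, choose $z_0$ with $f(z_0)+\|x-z_0\|<f^*+\tau$. Then $\|x-z_0\|<\tau$. There is a grid point $z$ within $(\lambda(T+2)+1)\delta=O(\tau/T)$ of $z_0$ such that $\mathcal B(z,(T+1)\delta)\subset\mathcal D$. This point is safe, and so
$$y\le f^*+\tau+O(\tau/T)\le f^*+2\tau .$$

Thus the result is correct for $\Psi$, and each reported point has a value of $f$ at most its bound. Each use of $\mathbf{eval}$ takes a fixed number of medians, with sample sizes of order $\tau^{-2}$. The proof of Theorem 2 now applies with $j_0=1$. ∎

## 3 Examples and Lower Bounds

In this section we show that the rates cannot be improved, that Assumption 1 cannot be replaced by smoothness, and that a global surrogate cannot be built at a linear rate. Methods may be randomized unless we say otherwise.

Several examples use one counting argument. Suppose that evaluations are exact and that the formula for $f$ on $\mathcal D$ is the same throughout a family of problems. Then each evaluation has two possible outcomes. Once its random seed is fixed, a method has at most $2^W$ possible reports at cost $W$.

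### 3.1 The Rates Are Optimal

Let $f(x)=x$ on $\mathcal D=[a,1]$, with $a$ uniform on $(0,1)$. A given report is feasible with error at most $4^{-W}$ for a set of $a$ of measure at most $4^{-W}$. By the counting argument and the Borel–Cantelli lemma, every method has error greater than $4^{-W}$ for all large $W$, w.p.1. So no method converges superlinearly on the class of Theorem 1.

For the MC case, let $a\in(0,1)$ and $f(x)=|x-a|$ on $\mathcal D=[0,1]$. On $\mathcal D$ let $\tilde f(x,N_{MC})=|x-\bar Z|$, where $\bar Z$ is the mean of $N_{MC}$ fresh $\mathcal N(a,1)$ samples. Assumptions 1, 2 and 3 all hold. Lower bounds of the following type go back to Farrell [11], and we include a short proof.

**Proposition 2** *For every method and almost every $a\in(0,1)$, the limit superior in (7) is at least $2/5$ w.p.1.*

*Proof* Give $a$ the prior distribution $\mathcal N(0,1)$, using the same formula for $\tilde f$ for all real $a$. Let $W_k=16^k-1$. Let $\mathcal F_k$ be generated by the method's seed and the first $W_k$ samples, so that $x(W_k)$ is $\mathcal F_k$-measurable. Put $\mu_k=E[a\mid\mathcal F_k]$.

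Then $a-\mu_k$ is $\mathcal N(0,16^{-k})$. The increment $\mu_{k+1}-\mu_k$ is $\mathcal N(0,15\cdot16^{-k-1})$ and is independent of $\mathcal F_k$. Let $\epsilon_k\in\{-1,1\}$ be the sign of $\mu_k-x(W_k)$. We have
$$|a-x(W_k)|\ge\epsilon_k(a-\mu_k)\ge\epsilon_k(\mu_{k+1}-\mu_k)-|a-\mu_{k+1}| .$$

The variables $\epsilon_k(\mu_{k+1}-\mu_k)$ are independent centered Gaussians. By the second Borel–Cantelli lemma they exceed $\sqrt{15}\,4^{-k-1}\sqrt{\log k}$ infinitely often. By the first, $|a-\mu_{k+1}|\le2\cdot4^{-k-1}\sqrt{\log k}$ for all large $k$. Since $(\sqrt{15}-2)/4>2/5$ and $\log k\sim\log\log W_k$, Fubini's theorem completes the proof. ∎

### 3.2 Smoothness Is Not Enough

Let $f(x)=x_1$ on the flat cusp
$$\mathcal D=\{x\in[0,1]^2\mid x_1>0,\ |x_2-a|\le\exp(-e^{1/x_1})\},$$
with $a$ uniform on $(0,1)$. An error of at most $1/\log W$ requires $|x_2-a|\le e^{-W}$. By the counting argument, this has probability at most $2(2/e)^W$. So w.p.1 every method has error greater than $1/\log W$ for all large $W$, even with exact values.

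Even without hidden constraints, no deterministic method converges linearly for every $C^\infty$ function on $[0,1]$. To see this, start with $f_0=0$ and $I_0=[0,1]$. Suppose that $f_k$ is constant and minimal on an interval $I_k$, and run the method on $f_k$ up to cost $W_k$. Some open subinterval $J_k\subset I_k$ of length $|I_k|/(W_k+2)$ contains neither an evaluation point nor the report.

Form $f_{k+1}$ by subtracting a rescaled smooth bump supported in $J_k$, with height $e^{-\sqrt{W_k}}$ and a flat top $I_{k+1}$. Choose $W_k\ge k$ so large that the bump has $C^k$ norm at most $2^{-k}$. The limit $f$ is $C^\infty$ and agrees with $f_k$ outside $J_k$. Hence $f(x(W_k))-f^*\ge e^{-\sqrt{W_k}}$ for every $k$.

### 3.3 Optimization Is Easier than Recovery

Let $f(x)=x_2$ on $\mathcal D=\{x\in[0,1]^2\mid x_2\ge b(x_1)\}$, where
$$b(x_1)=\frac12+\sum_{k\ge1}a_k4^{-k}\cos(k\pi x_1)$$
and the $a_k$ are independent and uniform on $[-1,1]$. Each such $b$ is analytic, so Theorem 1 applies.

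Suppose that a method must instead report a uniform approximation to $b$. Two boundaries within $\epsilon$ of the same report have values of $a_k$ that differ by at most $4^{k+1}\epsilon$. For $\epsilon=16^{-l}$, a given report therefore succeeds with probability at most
$$\prod_{k=1}^l(2\cdot4^k\epsilon)\le2^{-l^2}.$$
Take $l=\lceil\sqrt{2W}\rceil$ and apply the counting argument. W.p.1, every method has approximation error greater than $16^{-\lceil\sqrt{2W}\rceil}$ for all large $W$.

For these problems, recovering the hidden constraint to accuracy $\epsilon$ takes at least a constant times $\log^2(1/\epsilon)$ evaluations. Minimizing over it to the same accuracy takes $O(\log(1/\epsilon))$.
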